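# Link-based feedback can fail to solve convex combined travel forecasting models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combined models of trip distribution and assignment are often solved by feedback. Each new trip table is assigned to user equilibrium, and the resulting link flows or speeds are averaged with earlier ones. We show that this can fail on the convex doubly constrained gravity model, with exact assignments and the usual free-flow start. For BPR link costs with any exponent $n>3$, including the standard value 4, we construct a network on which no sequence of step sizes in $[0,1]$ brings the procedure near the unique solution. This holds whether flows or speeds are averaged, and whether minimum or average O–D costs are used. For any $n>1$ and any bound below 1 on the step sizes, a second network makes flow averaging with minimum O–D costs misplace at least a quarter of all person trips in every iteration. Among exponents $n\ge1$, that procedure with step sizes $1/k$ therefore converges on all networks only when $n=1$. Both networks are artificial, and use fixed truck flows and highly cost-sensitive demand.

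*Keywords:* Travel forecasting; Combined models; Feedback; Successive averages; Counterexample

## 1. Introduction

A travel forecast should be consistent, in that the travel times used to predict trips should be the times that those trips produce. Planning agencies commonly pursue consistency by repeating the steps of their model. They compute a trip table, assign it to user equilibrium, average the result with previous results, and return the new travel times to the distribution step. The practice rests on the expectation that enough iterations, with suitable weights, will remove the inconsistency.

Florian et al. (1975) showed that mere repetition of distribution and assignment is not a valid method. Versions with averaging have been compared in many experiments and reviews, among them Boyce et al. (1994), Comsis (1996), Boyce et al. (2008) and Reeder et al. (2012). The natural test case is the convex model of Evans (1976), which has a unique solution. Bar-Gera and Boyce (2003) proved that an origin-based algorithm converges for this model. On two Chicago networks they found it far more efficient than feedback that averages flows with step size $1/k$, and they reported still poorer performance for feedback based on speeds. Their experiments leave open whether feedback is only slow, or whether it can fail altogether.

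To our knowledge, existing theory does not settle this question. Global convergence proofs for successive averages rely on a descent property (Powell and Sheffi, 1982; Mounce and Carey, 2015). The algorithm of Evans has this property because it loads the new table on the routes that are currently shortest. An equilibrium assignment uses the routes that are shortest *after* loading, and the argument is lost. The spectral analyses of constant step sizes by Bar-Gera and Boyce (2006), and by Bagchi and Boyles (2026) for logit assignment, describe behavior near the solution.

Non-convergence of averaged best responses is classical in games without a potential function (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995). It has recently been shown for routing games with user-specific delays (arXiv:2612.39751). The model considered here has one cost function for all users and a convex objective.

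This paper shows that feedback can fail altogether on that model. Our first example applies to every BPR exponent above 1, for flow averaging with minimum O–D costs and step sizes bounded away from 1. Averaging makes a side route appear shorter than it ever is, and that route causes the procedure to play a cyclic game. The game is of the type studied by Shapley and by Gaunersdorfer and Hofbauer. What is new is that the procedure creates it inside a convex model.

Our second example applies to exponents above 3, and rules out two remedies suggested by the origin-based algorithm. One is to use average O–D costs, which Bar-Gera and Boyce needed in order to obtain descent. The other is to search for the step size. In this example every step size rule fails under either definition of O–D costs, for flows and for speeds. The error in the trip table remains almost as large as the constraints permit.

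Section 2 defines the model and the procedure. Sections 3 and 4 present the two examples. Section 5 verifies that linear costs are an exception, and Section 6 gives conclusions and open questions.

## 2. The combined model and the feedback procedure

We use the convex model of Bar-Gera and Boyce (2003, Section 3), without transit and with one person per vehicle. Link $a$ has cost

$$t_a(f_a)=\tau_a+\kappa_a f_a^{\,n},\qquad \tau_a>0,\ \kappa_a>0 .$$

This is the BPR function $\tau_a(1+0.15(f_a/k_a)^n)$ for a suitable capacity $k_a$. The exponent $n\ge 1$ is common to all links.

Let $D$ be the set of non-negative tables of person trips with given positive origin and destination totals. Each of these origins is connected to each of these destinations. For O–D costs $\mathbf u$ and a parameter $\mu>0$, the gravity model is

$$\Phi(\mathbf u)=\operatorname{argmin}\{\mathbf u\cdot\mathbf d+E(\mathbf d):\mathbf d\in D\},\qquad E(\mathbf d)=\frac1\mu\sum_{p,q}d_{pq}(\ln d_{pq}-1).$$

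Its entries have the form $A_pB_q\exp(-\mu u_{pq})$. There is also a fixed table $\mathbf d^{\rm truck}$. Trucks and cars use the same links at the same costs.

Let $\mathbf U(\mathbf t)$ denote minimum O–D costs under link costs $\mathbf t$. Let $\hat{\mathbf f}(\mathbf d)$ denote the user-equilibrium link flows for $\mathbf d+\mathbf d^{\rm truck}$. The solution $(\mathbf d^*,\mathbf f^*)$ is defined by $\mathbf f^*=\hat{\mathbf f}(\mathbf d^*)$ and $\mathbf d^*=\Phi(\mathbf U(\mathbf t(\mathbf f^*)))$. As in Evans (1976), it is the unique feasible minimizer of the strictly convex function

$$G(\mathbf d,\mathbf f)=E(\mathbf d)+\sum_a\int_0^{f_a}t_a(y)\,dy .$$

Given step sizes $\lambda_1=1$ and $\lambda_2,\lambda_3,\ldots\in[0,1]$, define the running average of any quantity $X$ by

$$\langle X\rangle_k=(1-\lambda_k)\langle X\rangle_{k-1}+\lambda_kX^k .$$

The coefficient of $X^i$ in this average is the *weight* of iteration $i$. The feedback procedure starts from free-flow costs $\mathbf t^0=\boldsymbol\tau$. In iteration $k\ge1$ it computes

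$$\hat{\mathbf d}^k=\Phi(\mathbf U(\mathbf t^{k-1})),\qquad \hat{\mathbf f}^k=\hat{\mathbf f}(\hat{\mathbf d}^k),\qquad \mathbf d^k=\langle\hat{\mathbf d}\rangle_k .$$

It then sets

$$t_a^k=t_a(\langle\hat f_a\rangle_k)\quad\text{(flow feedback)},\qquad\text{or}\qquad 1/t_a^k=\langle 1/t_a(\hat f_a)\rangle_k\quad\text{(speed feedback)}.$$

Flow feedback with $\lambda_k=1/k$ is the procedure tested by Bar-Gera and Boyce, except that their assignments were truncated and ours are exact.

We use two accuracy measures, both in the $\ell_1$ norm $\|\cdot\|$. One is their *total misplaced O–D flow*, $\|\hat{\mathbf d}^{k+1}-\mathbf d^k\|$. The other is the true error, $\|\mathbf d^k-\mathbf d^*\|$.

Both examples are *two-origin models*. Person trips leave origins $o$ and $o'$, with totals $1$ and $N-1$, for destinations $q_1,\dots,q_N$, each with total 1. Origin $o'$ has a direct link to each destination and no other links. A table is determined by the probability vector $x$ with $x_j=d_{oq_j}$, since $d_{o'q_j}=1-x_j$. The distance between two tables is twice the distance between their vectors, so $D$ has diameter 4.

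We write $x^k$ for the vector of $\hat{\mathbf d}^k$, $m^k=\langle x\rangle_k$ for that of $\mathbf d^k$, and $x^*$ for that of $\mathbf d^*$. Put $c_j=u_{oq_j}-u_{o'q_j}$. The gravity model gives

$$\frac{x_j}{1-x_j}=\text{const}\cdot e^{-\mu c_j}.\tag{1}$$

Given $\eta>0$, call destination $j$ *competitive* if $c_j<\min_lc_l+\eta$.

**Lemma 1.** *If $j$ is not competitive, then $x_j\le\delta:=e^{-\mu\eta/2}$.*

**Proof.** Let $l$ minimize $c_l$. By Eq. (1), $x_j^2\le x_j(1-x_l)\le e^{-\mu\eta}x_l(1-x_j)\le e^{-\mu\eta}$. □

Thus, once $\eta$ is fixed, we can make $\delta$ as small as needed by the choice of $\mu$.

## 3. Failure for every exponent above one

Fix $n>1$ and let $\alpha=2^{-n-1}$. The network has $N=3$ destinations for person trips. It depends on an integer $K$ and small positive numbers $s$ and $\varepsilon$. Let $L=9K+3$.

Call a link *wide* if $\kappa=\varepsilon$ and *narrow* if $\kappa=\varepsilon^{-2n}$. Table 1 lists the links. In the table $j=1,2,3$, subscripts of $v$ and $w$ are read modulo 3, and $z=z_{3K+1}$. Subscripts of $x$ and $m$ are also read modulo 3. A truck flow of $\varepsilon$ travels from $o$ to each node $z_i$, $r_i$ and $w_j$.

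*Table 1. Links of the first network.*

| Link | $\tau$ | $\kappa$ |
|---|---|---|
| $[o,v_j]$ | $1$ | $1$ |
| $[v_j,p_j]$ | $L$ | wide |
| $[p_j,q_j]$ | $1+(j-1)s$ | $\alpha$ |
| $[o',q_j]$ | $1$ | wide |
| $[o,z_i]$, $1\le i\le 3K+1$ | $3i$ | wide |
| $[v_i,r_i]$, $1\le i\le 3K$ | $3i$ | wide |
| $[z_i,r_i]$ and $[r_i,z_{i+1}]$, $1\le i\le3K$ | $1$ | narrow |
| $[v_j,w_j]$ | $L$ | wide |
| $[z,w_j]$ | $1$ | narrow |
| $[w_{j+1},p_j]$ | $2$ | wide |

The main road to $q_j$ is $[o,v_j,p_j,q_j]$. A side route follows the narrow links to $z$ and continues through $w_{j+1}$ and $p_j$. No person trip is ever assigned to it, but it looks short after averaging. To measure this effect, let

$$\varphi(x)=\sum_jx_j^n,\qquad \Gamma_k=\langle\varphi(x)\rangle_k-\varphi(m^k)\ge0 .$$

**Lemma 2.** *Fix $K$ and $s$. For any probability vectors $x^1,\dots,x^k$ and any weights, flow feedback produces*

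$$c_j=c_0+(j-1)s+\alpha m_j^n+\min\{m_j^n,\;2-\Delta+m_{j+1}^n\}+o(1),\tag{2}$$

*where $m=m^k$ and neither $c_0$ nor $\Delta$ depends on $j$. Moreover $\Delta\ge K\Gamma_k$, and $\Delta=0$ if $k=1$. The error tends to zero with $\varepsilon$, uniformly in $k$, the vectors and the weights.*

**Proof.** Consider first one assignment, with vector $x$, and let $\pi$ be the minimum cost from $o$. Apart from the direct links of $o'$, all flow starts at $o$. Every other link therefore costs at least the difference of $\pi$ across it, with equality if it is used. The values of $\pi$ stay bounded as $\varepsilon\to0$, since the narrow links can be avoided. Hence narrow links carry flow $O(\varepsilon^2)$.

Each node $z_i,r_i,w_j$ absorbs flow $\varepsilon$, and is entered by one wide link and at most one narrow link. For small $\varepsilon$ its wide link is therefore used. Up to $O(\varepsilon)$,

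$$\pi(z_i)=3i,\qquad \pi(r_i)=\pi(v_i)+3i,\qquad \pi(w_j)=\pi(v_j)+L .$$

Since $1\le\pi(v_j)\le2+O(\varepsilon)$, reaching $p_j$ costs at most $L+2+O(\varepsilon)$ by the main road and at least $L+3$ through $w_{j+1}$. All person trips from $o$ thus take the main roads, and $\pi(v_j)=1+x_j^n+O(\varepsilon)$.

The cost of a narrow link is the larger of 1 and the difference of $\pi$ across it. Up to $O(\varepsilon)$, the links $[z_i,r_i]$, $[r_i,z_{i+1}]$ and $[z,w_j]$ therefore cost

$$1+x_i^n,\qquad 1+(1-x_i^n),\qquad 1+x_j^n .$$

Now average. A link whose assigned costs are $\tau+y$ has fed-back cost $\tau+\langle y^{1/n}\rangle^n$, whatever its value of $\kappa$. The fed-back costs thus converge uniformly as $\varepsilon\to0$. In the limit, wide links cost $\tau$. The links $[o,v_j]$ and $[z,w_j]$ cost $1+m_j^n$, and $[z_i,r_i]$ costs $1+m_i^n$. By Jensen's inequality, $[r_i,z_{i+1}]$ costs at most $2-\langle x_i^n\rangle$.

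Let $L-\Delta$ be the minimum cost from $o$ to $z$ under these limiting costs. The route $[o,z_1,r_1,z_2,\dots,z]$ costs at most $L-K\Gamma_k$, so $\Delta\ge K\Gamma_k$. For $k=1$ the minimum is the limit of $\pi(z)$, which is $L$.

The minimum cost to $w_{j+1}$ is now $L-\Delta+1+m_{j+1}^n$. Comparing the two links that enter $p_j$, and adding the cost of $[p_j,q_j]$, gives Eq. (2). □

When $\Delta\ge3$ the second term attains the minimum in Eq. (2). Destinations are then ranked, up to small terms, by

$$Q_j(m)=m_{j+1}^n+\alpha m_j^n .$$

These are the costs of a cyclic game. We need a form of its cycling property that tolerates errors and arbitrary steps. Given $\xi>0$, call $j$ *admissible* if $Q_j\le\min_lQ_l+\xi$. Let $\Omega_i$ be the convex set of probability vectors with $m_i\le m_{i+1}/2+\xi$.

**Lemma 3.** *There is $\xi\in(0,0.005]$, depending only on $n$, such that the following hold for every probability vector $m$.*

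*(a) If $m\in\Omega_i$ and $i$ is admissible, then $m\in\Omega_{i+1}$.*

*(b) If $j$ is admissible, then $m_{j-1}\ge0.195$.*

*(c) If $m\in\Omega_1\cup\Omega_2\cup\Omega_3$, then $m\in\Omega_i$ for some $i$ that is not admissible.*

**Proof.** By compactness, (a) and (b) follow for small $\xi$ once they hold for $\xi=0$ with strict inequalities in their conclusions. Put $Y_j=m_j^n$ and $\rho=2^{-n}<1/2$, so that $\alpha=\rho/2$.

In (a) we have $Y_i\le\rho Y_{i+1}$. Hence

$$Y_{i+1}\le Q_i\le Q_{i+2}=Y_i+\alpha Y_{i+2}\le\rho Y_{i+1}+\tfrac\rho2Y_{i+2}.$$

Here $Y_{i+2}>0$, since otherwise $m=0$. It follows that $Y_{i+1}<\rho Y_{i+2}$, that is, $m_{i+1}<m_{i+2}/2$.

In (b), the inequality $Q_j\le Q_{j+1}$ and convexity give

$$Y_{j-1}\ge(1-\alpha)Y_{j+1}+\alpha Y_j\ge\alpha(Y_j+Y_{j+1})\ge4^{-n}(1-m_{j-1})^n .$$

So $m_{j-1}\ge1/5$.

If (c) failed, (a) would place $m$ in all three sets. Adding their inequalities would give $1\le1/2+3\xi$, which is false. □

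**Theorem 1.** *Let $n>1$ and $0<\bar\lambda<1$. There is a two-origin model with three units of person trips, and with arbitrarily small total truck flow, that has the following property. For all step sizes $\lambda_2,\lambda_3,\ldots\in[0,\bar\lambda]$, flow feedback with minimum O–D costs satisfies*

$$\|\hat{\mathbf d}^{k+1}-\mathbf d^k\|\ge\tfrac34\quad\text{and}\quad\|\mathbf d^k-\mathbf d^*\|\ge\tfrac25\qquad\text{for every }k\ge1 .$$

**Proof.** *Choice of parameters.* For probability vectors $m$ and $x$, put

$$h(\lambda)=(1-\lambda)\varphi(m)+\lambda\varphi(x)-\varphi((1-\lambda)m+\lambda x).$$

Let $g$ be the minimum of $h(\bar\lambda)$ over pairs with $\|x-m\|_\infty\ge0.19$. Strict convexity gives $g>0$. Since $h$ is concave and $h(0)=0$, such pairs satisfy $h(\lambda)\ge\lambda g$ on $[0,\bar\lambda]$.

Choose $0<\sigma\le10^{-4}$ so small that $s=4(2\sigma)^n$ satisfies $3s\le\min\{\xi,\alpha2^{-n}\}$. Take $K\ge3/(g\sigma)$, $\eta=s/4$ and $\delta\le\min\{\sigma,\xi\}$. Finally, take $\varepsilon$ small enough that the error in Eq. (2) is less than $\eta/2$. Without that error term, a competitive destination exceeds the minimum by less than $s/2$.

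*Induction.* We show that, for every $k$,

$$m^k\in\Omega_1\cup\Omega_2\cup\Omega_3,\qquad\|x^{k+1}-m^k\|_\infty\ge0.19 .\tag{3}$$

At free flow $c_j=\text{const}+(j-1)s$. So $x^1_2,x^1_3\le\delta$, and $m^1\in\Omega_3$.

Let $\omega_k$ be the total weight of iterations $2,\dots,k$, which is non-decreasing in $k$. We have $\Gamma_{i+1}=(1-\lambda_{i+1})\Gamma_i+h(\lambda_{i+1})$, where $h$ refers to the pair $(m^i,x^{i+1})$. If Eq. (3) holds before iteration $k$, it follows that $\Gamma_k\ge g\omega_k$.

Suppose first that $\omega_k<\sigma$. Then $m_1\ge1/2$ and $m_2,m_3\le2\sigma$. Subtract $c_0+\min\{0,2-\Delta\}$ from Eq. (2) and omit the error term. What remains is at least $\alpha2^{-n}\ge3s$ for destination 1, at most $s+2(2\sigma)^n=3s/2$ for destination 2, and at least $2s$ for destination 3.

Only destination 2 is therefore competitive, and $m_1-x_1^{k+1}\ge0.19$. All earlier iterations also fell under this case. So $x_3^i\le\delta$ for all $i\le k+1$, and $m^{k+1}\in\Omega_3$.

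Suppose next that $\omega_k\ge\sigma$. Then $\Delta\ge3$, and every competitive destination is admissible because $2s+s/2\le\xi$. By Lemma 3(c), $m^k\in\Omega_i$ for some $i$ that is not competitive. Lemma 1 gives $x^{k+1}\in\Omega_i$, and convexity gives $m^{k+1}\in\Omega_i$.

The competitive set is non-empty and omits $i$. It therefore contains some $j$ while omitting $j-1$. By Lemmas 1 and 3(b), $m^k_{j-1}-x^{k+1}_{j-1}\ge0.195-\delta\ge0.19$. This proves Eq. (3).

*Accuracy.* A vector with zero sum has $\ell_1$ norm at least twice its $\ell_\infty$ norm. The misplaced flow is thus at least $4\cdot0.19>3/4$.

To locate the solution, apply Lemma 2 to the single vector $x^*$. If $x_j^*>x_l^*$, then $c_j<c_l$ by Eq. (1), so

$$(x_j^*-x_l^*)^n\le(x_j^*)^n-(x_l^*)^n\le3s .$$

Each $x_j^*$ is therefore within $(3s)^{1/n}\le24\sigma$ of $1/3$, and $x_i^*-x^*_{i+1}/2\ge0.16$ for every $i$. By Eq. (3), $m_i^k-m^k_{i+1}/2\le0.005$ for some $i$. Hence $\|m^k-x^*\|_\infty\ge0.1$, and $\|\mathbf d^k-\mathbf d^*\|\ge2/5$. □

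## 4. Failure for every choice of step sizes

The first example depends on an unused route, which average O–D costs would ignore. In the second, each O–D pair of person trips has exactly one route, so its minimum and average costs coincide.

The mechanism is also different. A surge of trips on one road drives trucks onto other roads. After averaging, the displaced trucks have an almost linear effect on costs. The surge itself has almost none, because its small weight is raised to the power $n$. We arrange the trucks so that each surge directs the following one to the next road.

Fix $n>3$ and $\gamma\in(3/n,1)$, and set $\eta=0.01$. Let $N$ be a large multiple of 4 and put $\Lambda=N^\gamma$. Roads are indexed modulo $N$, and $\overline{i}\in\{0,\dots,N-1\}$ denotes the residue of $i$. A large number $F$ and a small $\delta\le N^{-3}$ will be chosen after $N$.

Road $l$ is a path from $o$ to $q_l$, and different roads share only the node $o$. Each road consists of two *sensors* $e_l^0,e_l^1$, followed by $N(N-1)/2$ *bottlenecks*.

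- A sensor has $\tau=1$ and $\kappa=\Lambda/(nF^{n-1})$. It carries a fixed truck flow $F$ from its tail to its head, which has no other route. With bounded additional flow $y$, its cost is $C+\Lambda y+O(1/F)$, where $C=1+\Lambda F/n$.
- A bottleneck has cost $t_b(f)=N^{-3}+4N(10f)^n$.

For each ordered pair of roads $(i,l)$ there are $\overline{l-i}$ further truck O–D pairs, called *convoys*. Each has flow $1/\Lambda$, its own source and sink, and its own bottleneck on road $i$. Four connectors give it two routes.

- The *home* route uses a connector with $\tau=1$, its bottleneck, and a connector with $\tau=C$.
- The *away* route uses a connector with $\tau=N$, the sensor $e_l^{\,i\bmod2}$, and a connector with $\tau=1$.

A convoy whose sensor starts at $o$ can also reach its bottleneck by following road $i$ from $o$. That route always costs more than the home route, and there are no others.

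All connectors and the links of $o'$ have $\kappa=1/F$. The links of $o'$ have $\tau=1$, except that $[o',q_1]$ has $\tau=1+\eta$. Sources have no incoming links and sinks have no outgoing links. Road $l$ is therefore the only route from $o$ to $q_l$.

Given $x$, an assignment is described by the fraction $\theta$ of each convoy that travels away. These fractions minimize the sum of the link cost integrals. In that sum, the terms in $C$ add up to a quantity independent of $\theta$. After terms independent of $\theta$ are dropped, the sum converges uniformly, as $F\to\infty$, to

$$\sum_{\text{convoys}}\left(\int_0^{x_i+(1-\theta)/\Lambda}t_b(y)\,dy+\frac{N\theta}{\Lambda}\right)+\sum_{\text{sensors}}\frac\Lambda2\Big(x_l+\frac1\Lambda\sum\theta\Big)^2.\tag{4}$$

Here $i$ is the convoy's home road, $l$ is the sensor's road, and the inner sum is over the convoys of that sensor.

The function (4) is jointly continuous and strictly convex in the fractions. Its minimizer is therefore continuous in $x$, and by compactness it is the uniform limit of the actual assignments.

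At this minimizer, let $Z_l(x)$ be the sum of $\theta$ over all convoys whose sensor lies on road $l$. Put

$$P_l(x)=2\Lambda x_l+Z_l(x).$$

The two sensors of road $l$ together cost $2C+P_l(x)$, with an error that vanishes uniformly as $F\to\infty$.

**Lemma 4.** *Let $N$ be large, and let $x$ be supported on $\{j-1,j\}$. Then $0\le P_l\le4N$ for every $l$, and the following hold.*

*(a) $Z_{l+1}-Z_l\ge1$ for $j\le l\le j+N-3$. If also $l>j$, then $Z_{l+1}-Z_l\le2$.*

*(b) $P_{j+r}\le2r+1$ for $1\le r\le N-2$, and $P_{j-r}\ge N-r$ for $2\le r\le N-1$.*

*(c) $P_{j-1}\ge18\Lambda x_j$.*

**Proof.** In the problem (4), a convoy's home cost exceeds its away cost by

$$t_b\big(x_i+(1-\theta)/\Lambda\big)-N-\Big(\Lambda x_l+\sum\theta\Big).\tag{5}$$

This is negative if $x_i\le1/\Lambda$ and $N$ is large. So only convoys of roads $j-1$ and $j$ travel away. These two roads send their convoys to different sensors, by parity, so the last bracket in Eq. (5) is at most $2N$. This proves $P_l\le4N$.

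If $x_i\ge1/10$, then $t_b>4N$ and Eq. (5) is positive. All convoys of road $i$ then travel away, and they contribute exactly $\overline{l-i}$ to $Z_l$. This happens for at least one of the roads $j-1$ and $j$.

Let $i$ be the other road, and put $\psi(\theta)=t_b(x_i+(1-\theta)/\Lambda)-N$, a strictly decreasing function. By uniqueness, the $r=\overline{l-i}$ convoys from road $i$ to road $l$ share one fraction $\theta$. For them, Eq. (5) reads $\psi(\theta)-r\theta-\Lambda x_l$. It is non-negative if $\theta>0$ and non-positive if $\theta<1$.

Let $\theta_r$ be the solution when $x_l=0$. It is non-increasing in $r$, so $(r+1)\theta_{r+1}-r\theta_r\le1$. The same difference is non-negative. This is clear if $\theta_{r+1}=\theta_r$, and otherwise

$$(r+1)\theta_{r+1}\ge\psi(\theta_{r+1})>\psi(\theta_r)\ge r\theta_r .$$

A positive $x_l$, which in (a) can occur only for $l=j$, can only lower the contribution to $Z_l$. Adding the contributions of the two roads proves (a).

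For the roads named in (b) we have $x_l=0$. The contributions of roads $j-1$ and $j$ are at most $\overline{l-j+1}$ and $\overline{l-j}$, and one of these bounds is attained. This gives (b).

For (c), if $x_j\ge1/10$ then $P_{j-1}\ge N-1\ge18\Lambda$. Otherwise $P_{j-1}\ge2\Lambda x_{j-1}\ge1.8\Lambda\ge18\Lambda x_j$. □

**Lemma 5.** *Let $N$ be large, and then let $F$ be large and $\delta$ small. Suppose that each of $x^1,\dots,x^k$ has entries at most $\delta$ outside some two adjacent destinations. Form $y^i$ from $x^i$ by moving those entries to one of the two. Then, for any weights, both flow feedback and speed feedback give*

$$\big|c_l-c_0-\langle P_l(y)\rangle_k-b_l\big|<2\eta ,$$

*where $c_0$ does not depend on $l$, $b_l\ge0$, and $b_l<\eta$ whenever $\langle y_l\rangle_k\le1/(2\Lambda)$.*

**Proof.** Let $b_l$ be the total fed-back cost of the bottlenecks of road $l$. Each is assigned flow at most $x_l+1/\Lambda$. If $\langle y_l\rangle\le1/(2\Lambda)$, then $\langle x_l\rangle\le1/\Lambda$, and flow feedback gives each bottleneck a cost of at most $t_b(2/\Lambda)$.

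By Markov's inequality, the iterations with $x_l\le2/\Lambda$ then have total weight at least $1/2$. So speed feedback gives each bottleneck a cost of at most $2t_b(3/\Lambda)$. In both cases, for large $N$,

$$b_l\le N^2t_b(3/\Lambda)=N^{-1}+4\cdot30^nN^{3-\gamma n}<\eta .$$

The fed-back cost of a sensor differs from the arithmetic mean of its assigned costs by $O(1/F)$. For flows this follows from the linear expansion of its cost. For speeds it holds because the harmonic and arithmetic means of numbers of the form $C+O(1)$ differ by $O(1/C)$.

The function $P_l$ is uniformly continuous, so replacing $x^i$ by $y^i$ causes an error that vanishes with $\delta$. The links of $o'$ have costs within $\eta+O(1/F)$ of 1. The claim follows with $c_0=2C-1$. □

Set $M=0.45/\Lambda$ and $R=\lceil\sqrt{\Lambda N}\rceil$. We write $\langle X;\mathcal E\rangle$ for the part of an average contributed by the iterations that satisfy a condition $\mathcal E$.

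**Lemma 6.** *Take $N$, $F$ and $\delta$ as in Lemma 5, with $N$ sufficiently large. For either type of feedback and any step sizes in $[0,1]$, the iterations can be given integer labels with $J_1=1$ and $J_{k+1}\in\{J_k,J_k+1\}$ so that the following hold.*

*(I) When $x^k$ is computed, no destination other than $J_k-1$ and $J_k$ is competitive.*

*(II) If $J_k=j$ and $J_{k+1}=j+1$, then $\langle y_j;\ \text{label}=j\rangle_k\ge M$. Here each $y^i$ is formed for the pair $\{J_i-1,J_i\}$.*

**Proof.** At free flow only destination 1 is competitive, so (I) holds for $k=1$. Suppose that iterations $1,\dots,k$ have been labeled, and put $J=J_k$. By (I) and Lemma 1, Lemma 5 applies to them.

Consider a label $j<J$. At the last iteration with that label, (II) shows that the labels below $j$ had weight at most $1-M$. Later steps multiply all the weights present at that time by a common factor. Consequently,

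$$\text{the labels at most }J-1-r\text{ have total weight at most }(1-M)^r.\tag{6}$$

Call an iteration *recent* if its label is at least $J-R$. For large $N$, the other iterations have total weight at most $\exp(-0.45\sqrt{N/\Lambda})\le N^{-2}$. They affect any difference $\langle P_l-P_{l'}\rangle$ by at most $4/N\le\eta$.

Since $R=o(N)$, every recent iteration has $y_{J+1}=0$, and so $b_{J+1}<\eta$. Lemma 5 gives, for all $l$,

$$c_l-c_{J+1}\ge\langle P_l-P_{J+1};\ \text{recent}\rangle-6\eta .\tag{7}$$

We represent the destinations by the integers from $J+2-N/4$ to $J+1+3N/4$.

Let $l\le J$, and consider a recent iteration with label $j$. If $j<l$, Lemma 4(a) gives $P_{J+1}-P_l\le2(J+1-l)$. If $j\ge l$, Lemma 4(b) gives $P_{J+1}\le2(J+1-l)+1$. Hence

$$c_l-c_{J+1}\ge\langle P_l;\ \text{recent, label}\ge l\rangle-2(J-l)-3-6\eta\qquad(l\le J).\tag{8}$$

We first show that $c_l-c_{J+1}>\eta$ for every $l\notin\{J-1,J,J+1\}$.

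*Case $l\ge J+2$.* For a recent label $j$, both $J+1$ and $l$ lie between $j+1$ and $j+N-2$. By Lemma 4(a) and Eq. (7), $c_l-c_{J+1}\ge1-N^{-2}-6\eta>\eta$.

*Case $l=J-2-r$, with $1\le r\le N/4-4$.* By Lemma 4(b), iterations with label at least $l+2$ have $P_l\ge3N/4$. Eqs. (6) and (8) give

$$c_l-c_{J+1}\ge\tfrac34N\big(1-(1-M)^r\big)-2r-8 .$$

The right side is concave in $r$. It equals $\frac34NM-10$ at $r=1$ and $N/4-o(N)$ at $r=N/4$. Both values tend to infinity with $N$, so it exceeds $\eta$ throughout.

*Case $l=J-2$.* Let $w$ be the weight of label $J$. Iterations with that label have $P_l\ge N-2\ge8.1$. If $J=1$, then $w=1$. Otherwise, Lemma 4(c) and (II) show that label $J-1$ contributes at least $18\Lambda M(1-w)=8.1(1-w)$ to the average in Eq. (8). In either case $c_l-c_{J+1}\ge8.1-7-6\eta>\eta$.

Only $J-1$, $J$ and $J+1$ can therefore be competitive. If $J+1$ is not, put $J_{k+1}=J$.

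Suppose that $J+1$ is competitive, and let $X=\langle y_J;\ \text{label}=J\rangle$. If $X<M$, then $\langle y_J\rangle\le M+N^{-2}\le1/(2\Lambda)$, and so $b_J<\eta$. Lemmas 4(a) and 5 would then give

$$c_{J+1}-c_J\ge(1-N^{-2})-2\Lambda X-6\eta\ge0.04-N^{-2}>\eta,$$

a contradiction. Thus $X\ge M$. By Lemma 4(c) and Eq. (8),

$$c_{J-1}-c_{J+1}\ge18\Lambda M-5-6\eta>\eta .$$

So $J-1$ is not competitive, and the label $J_{k+1}=J+1$ satisfies (I) and (II). □

**Theorem 2.** *Let $n>3$ and $\epsilon>0$. There is a two-origin model with fixed truck flows, in which each O–D pair of person trips has a single route, that has the following property. For all step sizes $\lambda_2,\lambda_3,\ldots\in[0,1]$, both flow feedback and speed feedback satisfy*

$$\|\hat{\mathbf d}^{k+1}-\mathbf d^k\|\ge(1-\epsilon)\operatorname{diam}D\quad\text{and}\quad\|\mathbf d^k-\mathbf d^*\|\ge(1-\epsilon)\operatorname{diam}D\qquad\text{for every }k\ge1 .$$

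*The same holds if average O–D costs replace minimum O–D costs.*

**Proof.** We keep the notation of Lemma 6. All $o(1)$ terms refer to $N\to\infty$, and are uniform in $k$ and the step sizes.

If $l\in\{J-1,J\}$ is competitive, Eq. (8) and the bound $P_l\ge2\Lambda y_l$ give $2\Lambda\langle y_l;\ \text{recent}\rangle\le5+7\eta$. Also $\langle y_{J+1}\rangle\le N^{-2}$. Thus $m^k$ gives mass $o(1)$ to the competitive destinations, while $x^{k+1}$ gives them at least $1-N\delta$. Hence $\|\hat{\mathbf d}^{k+1}-\mathbf d^k\|=4-o(1)$.

To locate the solution, delete the connectors of the away routes, and let $x$ solve the resulting model. There $c_l$ is one and the same function of $x_l$ for all $l$, except that $c_1$ is lowered by $\eta$. This function has slope at least $2\Lambda$.

By Eq. (1), $x_l>x_{l'}$ implies $c_l<c_{l'}$. Therefore

$$x_2=\dots=x_N\le\frac1{N-1},\qquad x_1\le\frac1{N-1}+\frac{\eta}{2\Lambda}\le\frac1\Lambda .$$

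At these flows Eq. (5) is less than $-N/2$, so every convoy strictly prefers its home route in the full network. Hence $x=x^*$.

It follows that $x^*$ gives the destinations $J-R-1,\dots,J$ a total mass of at most $(R+2)/(N-1)+1/\Lambda=o(1)$. The vector $m^k$ gives them at least $1-N^{-2}-N\delta$. So $\|\mathbf d^k-\mathbf d^*\|=4-o(1)$.

Since $\operatorname{diam}D=4$, both bounds hold for large $N$. The last assertion follows from the uniqueness of routes. □

The network is chosen before the step sizes. The theorem therefore covers constant steps, successive averages, self-adjusting rules and line searches on any criterion, including criteria that use the solution itself.

## 5. Linear link costs

The condition $n>1$ in Theorem 1 cannot be dropped. We include the proof for completeness. It is a standard partial linearization argument, applied to the dual problem.

**Proposition 1.** *Let $n=1$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Under flow feedback with minimum O–D costs, $(\mathbf d^k,\langle\hat{\mathbf f}\rangle_k)\to(\mathbf d^*,\mathbf f^*)$ in every model of Section 2.*

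**Proof.** For $\mathbf t\ge\boldsymbol\tau$ define

$$H(\mathbf d,\mathbf t)=E(\mathbf d)+(\mathbf d+\mathbf d^{\rm truck})\cdot\mathbf U(\mathbf t)-\sum_a\frac{(t_a-\tau_a)^2}{2\kappa_a}.$$

This function is concave in $\mathbf t$. For any feasible $(\mathbf d,\mathbf f)$ its second term is at most $\mathbf t\cdot\mathbf f$. Completing the square gives

$$H(\mathbf d,\mathbf t)\le G(\mathbf d,\mathbf f)-\sum_a\frac{(t_a-t_a(f_a))^2}{2\kappa_a},\tag{9}$$

with equality when $\mathbf f=\hat{\mathbf f}(\mathbf d)$ and $\mathbf t=\mathbf t(\mathbf f)$.

Let $G^*$ be the optimal value and put $e_k=G^*-\min_{\mathbf d\in D}H(\mathbf d,\mathbf t^k)$. The minimum is attained at $\hat{\mathbf d}=\hat{\mathbf d}^{k+1}$. By Eq. (9),

$$e_k\ge\sum_a\frac{(t_a^k-t_a(f_a^*))^2}{2\kappa_a}.$$

Write $\lambda=\lambda_{k+1}$ and $\hat{\mathbf t}=\mathbf t(\hat{\mathbf f}^{k+1})$. Since costs are linear, $\mathbf t^{k+1}=(1-\lambda)\mathbf t^k+\lambda\hat{\mathbf t}$. The equality case of Eq. (9) gives $H(\hat{\mathbf d},\hat{\mathbf t})\ge G^*$. By concavity, $H(\hat{\mathbf d},\mathbf t^{k+1})\ge G^*-(1-\lambda)e_k$.

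The function $E$ is strongly convex on $D$. So there is $\nu>0$ such that, for all $\mathbf d\in D$,

$$H(\mathbf d,\mathbf t^{k+1})-H(\hat{\mathbf d},\mathbf t^{k+1})\ge\nu\|\mathbf d-\hat{\mathbf d}\|^2+(\mathbf d-\hat{\mathbf d})\cdot\big(\mathbf U(\mathbf t^{k+1})-\mathbf U(\mathbf t^k)\big).$$

The right side is at least $-O(\lambda^2)$, because $\mathbf U$ is Lipschitz and link costs are bounded. Thus $e_{k+1}\le(1-\lambda)e_k+O(\lambda^2)$, and $e_k\to0$.

It follows that $\mathbf t^k\to\mathbf t(\mathbf f^*)$. Hence $\langle\hat{\mathbf f}\rangle_k\to\mathbf f^*$ and $\hat{\mathbf d}^k\to\mathbf d^*$. Since $\sum_k\lambda_k=\infty$, also $\mathbf d^k\to\mathbf d^*$. □

Combining this with Theorem 1 for $\bar\lambda=1/2$ gives an exact boundary.

**Corollary 1.** *Let $n\ge1$. Flow feedback with exact assignments, minimum O–D costs and $\lambda_k=1/k$ converges to the solution in every model with exponent $n$ if and only if $n=1$.*

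## 6. Conclusions and future research

The convergence guarantee of Bar-Gera and Boyce (2003) cannot be extended to link-based feedback. With standard BPR functions, there is a convex model on which flow and speed feedback stay far from the solution under every step size rule and either definition of O–D costs.

Exact assignments are not essential. Fed-back costs depend uniformly continuously on assigned flows, and the error allowances in the proofs can be met with room to spare. Both theorems therefore persist when assigned link flows are within a sufficiently small tolerance, which depends on the network.

The examples describe worst cases. Both require large $\mu$. The second also requires heavy truck traffic and an enormous number of zones, and its error is large relative to the trips from $o$, not relative to all trips. They do not show that feedback fails on the Chicago networks. They do show that convexity does not justify assuming its convergence, so a measure such as total misplaced O–D flow should be checked in each application.

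Three questions are left open here:

- whether flow feedback with average O–D costs can fail for $1<n\le3$;
- whether a single network can defeat all step sizes in that range;
- which bounds on cost sensitivity or network structure would ensure convergence in practical models.
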